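\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tone}{\mathsf{T1}}
\newcommand{\PI}{\mathsf{P}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Characterization of the target measures whose entropy-regularized
optimal couplings concentrate for every source}
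\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the target measures $\nu$ for which the conditionals of the
entropy-regularized optimal transport (EOT) coupling with squared-Euclidean cost
satisfy a T1-transport inequality uniformly over all source measures. For every
$\nu$ with finite second moment and every regularization $\eps$, the best
constant equals the largest variance $\kappa(\nu)$ that can be produced by
multiplying $\nu$ by a Gaussian density. The same number is the best constant in
the bound of map error by relative entropy that underlies statistical
guarantees. Divided by $\eps$, it is the best Lipschitz constant of the EOT map,
both in the point and in the source. When $\nu$ has a continuous density,
$\kappa(\nu)$ is given by a one-dimensional formula. When the Hessian of the
log-density is bounded on one side, $\kappa(\nu)$ is finite exactly when $\nu$
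is a bounded perturbation of a strongly log-concave measure. The proof shows
that Gaussian factors are extremal among all log-concave factors, for an
arbitrary base measure, and it applies to Poincar\'e and log-Sobolev
inequalities as well. We work out several examples and close with open problems.
\end{abstract}

\section{Introduction}

Entropy-regularized optimal transport (EOT) \cite{cuturi} couples a source
measure $\mu$ to a target measure $\nu$ by sending each point $x$ to a
probability measure $\pi_\eps(\cdot|x)$. The mean of this conditional is the EOT
map $T_\eps(x)$ \cite{pnw}. Much of the quantitative theory depends on how well
the conditionals are concentrated. Bounds on their covariance give stability of
EOT maps \cite{dnp} and exponential convergence of Sinkhorn's algorithm
\cite{ccgt}. Transport inequalities for them convert the sample complexity of
the EOT cost \cite{mnw} into rates for estimating $T_\eps$ \cite{wma}.

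The last of these is our starting point. Building on \cite{stromme}, Werenski,
Murphy and Aeron \cite{wma} use two classes of targets whose conditionals
satisfy a T1 inequality with a constant independent of $x$, $\eps$ and $\mu$:
the compactly supported measures and the strongly log-concave ones. For other
subGaussian targets they have no such constant and obtain a weaker guarantee.
The two classes look unrelated, and this raises a question.
\emph{Exactly which targets have this property, and what is the best constant?}
Further sufficient conditions are known (see Section \ref{sec:known}), but we
are not aware of work that asks for a necessary one. We answer the question as
follows.

\subsection{Main Contributions}
\begin{enumerate}
\item Theorem \ref{thm:main} identifies the best constant, for an arbitrary
target, as the number $\kappa(\nu)$ of Definition \ref{def:kappa}. It also shows
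that four uniform properties are equivalent with no loss in the constant: the T1
inequality, Lipschitz continuity of $T_\eps$, control of map error by relative
entropy, and Lipschitz stability in the source.

\item The main tool is Proposition \ref{prop:tilt}. If multiplying a measure by
Gaussian densities never produces a variance above $C$, then multiplying it by
any log-concave function produces a measure satisfying T1 with constant $C$.
Poincar\'e and log-Sobolev inequalities also pass from Gaussian to log-concave
factors, which gives Theorem \ref{thm:lsi}.

\item Theorem \ref{thm:segments} computes $\kappa(\nu)$ from the restrictions of
a continuous density to line segments. Theorem \ref{thm:structure} shows that,
under a one-sided Hessian bound, strong convexity of the potential at large
distances is necessary as well as sufficient.

\item Section \ref{sec:examples} gives sharp constants for uniform measures on
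convex bodies and for Gaussian convolutions. It also shows that no constant
exists for some very light-tailed targets, including a mixture of two Gaussians.
\end{enumerate}

\section{Problem Set-Up, Notation, and Preliminaries}

Let $\cP_2(\R^d)$ denote the probability measures with finite second moment. We
write $\eta(f)=\int f\,d\eta$, and $b(\eta)$ and $\Cov(\eta)$ for the mean and
covariance of $\eta$. Convex functions $V:\R^d\to(-\infty,\infty]$ are taken to
be proper and lower semicontinuous. When $0<\eta(e^{-V})<\infty$ we set
$\eta^V=e^{-V}\eta/\eta(e^{-V})$. For quadratic $V$ we use the notation
\[
  d\eta_{A,a}(y)\propto\exp\Big(\ip{a}{y}-\tfrac12\ip{y}{Ay}\Big)\,d\eta(y).
\]
We call $\eta_{A,a}$ a \emph{Gaussian tilt} if $A\succ0$ and a \emph{linear
tilt} if $A=0$.

\begin{definition}\label{def:kappa}
For a probability measure $\nu$ on $\R^d$, let
\[
  \kappa(\nu)=\sup_{A\succ0,\ a\in\R^d}\norm{\Cov(\nu_{A,a})}_{\mathrm{op}}
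  \in[0,\infty].
\]
\end{definition}

\begin{definition}
A measure $\eta\in\cP_2(\R^d)$ satisfies $\Tone(C)$ if
$W_1^2(\xi,\eta)\le2C\,\KL(\xi\|\eta)$ for every probability measure $\xi$. It
satisfies the Poincar\'e inequality $\PI(C)$, respectively the log-Sobolev
inequality $\LS(C)$, if
\[
  \Var_\eta(f)\le C\,\eta(\norm{\nabla f}^2),\qquad\text{respectively}\qquad
  \Ent_\eta(f^2)\le2C\,\eta(\norm{\nabla f}^2),
\]
for all positive $f\in C^1$ with $f$, $1/f$ and $\nabla f$ bounded. Here
$\Ent_\eta(g)=\eta(g\log g)-\eta(g)\log\eta(g)$.
\end{definition}

By the theorem of Bobkov and G\"otze \cite{bg} and truncation, $\Tone(C)$ is
equivalent to
\begin{equation}\label{eq:bg}
  \log\eta(e^f)-\eta(f)\le\tfrac C2\Lip(f)^2
  \qquad\text{for all bounded Lipschitz }f.
\end{equation}
All three inequalities therefore pass to weak limits. Each implies
$\Cov(\eta)\preceq CI$. We refer to \cite{bgl} for the other standard facts
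about them that we use.

\subsection{Preliminaries on Entropy-Regularized Optimal Transport}

For $\mu,\nu\in\cP_2(\R^d)$ and $\eps>0$, let $\pi_\eps$ be the minimizer of
\[
  \pi\big(\tfrac12\norm{x-y}^2\big)+\eps\,\KL(\pi\|\mu\otimes\nu)
\]
over the set $\Pi(\mu,\nu)$ of couplings. By \cite[Theorem 4.2]{nutz}, it is the
only coupling whose density with respect to $\mu\otimes\nu$ has the form
\begin{equation}\label{eq:form}
  p(x,y)=\exp\Big(\frac{\ip{x}{y}-\varphi(x)-\psi(y)}{\eps}\Big),
\end{equation}
and moreover $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. The marginal
constraints allow us to take
\[
  \varphi(x)=\eps\log\nu\big(e^{(\ip{x}{\cdot}-\psi)/\eps}\big),\qquad
  \psi(y)=\eps\log\mu\big(e^{(\ip{\cdot}{y}-\varphi)/\eps}\big)
\]
at every point. These functions are convex by H\"older's inequality and lower
semicontinuous by Fatou's lemma. The conditionals and the EOT map are
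\begin{equation}\label{eq:cond}
  \pi_\eps(\cdot|x)=\nu^{V}\quad\text{with}\quad
  V=\frac{\psi-\ip{x}{\cdot}}{\eps},\qquad
  T_\eps(x)=b\big(\pi_\eps(\cdot|x)\big).
\end{equation}
They are defined for $\mu$-almost every $x$. If $\varphi$ is finite everywhere,
they are defined for all $x$, and differentiating under the integral gives
\begin{equation}\label{eq:hess}
  T_\eps=\nabla\varphi,\qquad
  \nabla T_\eps(x)=\eps^{-1}\Cov\big(\pi_\eps(\cdot|x)\big).
\end{equation}
Since $\psi$ has an affine minorant, this is the case whenever $\nu$ has all
exponential moments. For any coupling $\gamma$ we write
$T_\gamma(x)=b(\gamma(\cdot|x))$.

\subsection{Known Bounds on the Conditionals}\label{sec:known}

By \eqref{eq:cond}, the conditionals inherit any property of $\nu$ that survives
multiplication by a log-concave function. This is how compact support and strong
log-concavity enter in \cite{wma}. The same reasoning applies to
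$L$-log-Lipschitz perturbations of $c$-strongly log-concave measures, whose
covariance Brigati and Pedrotti \cite{bp} bound by $(c^{-1/2}+L/c)^2$. Conforti
\cite{conforti} treats targets whose potential is strongly convex only at large
distances and, under assumptions on the source, proves a log-Sobolev inequality
for the coupling. Conditions of this type are applied to Sinkhorn's algorithm in
\cite{ccgt,delmoral}. With a smooth source, the estimates of \cite{cp,gs} remain
informative as $\eps\to0$. All of these are sufficient conditions.

Bounded covariance under \emph{linear} tilts is the semi-log-concavity of Eldan
and Shamir \cite{es}. It is known to bound differences of means by relative
entropy \cite{ce}, a fact applied to EOT in \cite{dnp}. It does not give T1 with
a dimension-free constant. For instance, linear tilts of the uniform measure on
$\{0,1\}^d$ have covariance at most $I/4$, while the Euclidean distance to
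$\{y\in\{0,1\}^d:\sum_iy_i\le d/2\}$ has variance of order $\sqrt d$.

\section{Analysis Overview}\label{sec:overview}

In view of \eqref{eq:cond}, we need to control $\nu^V$ for an arbitrary convex
$V$ using only quadratic ones. There are three steps. The first is to close the
family of Gaussian tilts.

\begin{lemma}\label{lem:closure}
Let $\kappa=\kappa(\nu)<\infty$, and let $\cG$ be the set of probability
measures that are weak limits of Gaussian tilts of $\nu$. Then $\nu\in\cG$, and
the following hold.
\begin{enumerate}
\item[(i)] Each $\zeta\in\cG$ has $\Cov(\zeta)\preceq\kappa I$, and
$\sup_{\zeta\in\cG}\zeta(e^{t\norm{y-b(\zeta)}})<\infty$ for every $t$.
\item[(ii)] If $g$ is continuous and grows at most exponentially, then
$\zeta\mapsto\zeta(g)$ is weakly continuous on $\cG$. The sets
$\{\zeta\in\cG:\norm{b(\zeta)}\le M\}$ are compact.
\item[(iii)] If $\zeta\in\cG$, $A\succeq0$ and $a\in\R^d$, then
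$\zeta_{A,a}\in\cG$.
\end{enumerate}
\end{lemma}

The lemmas of this section are proved in the appendix. The second step reduces
the problem to members of $\cG$ that live on a line.

\begin{lemma}\label{lem:needle}
Let $\kappa(\nu)<\infty$ and let $V:\R^d\to\R$ be Lipschitz. Let
$\Phi(\eta)=\phi(\eta(g))+\eta(h)$, where $g,h$ are bounded and continuous and
$\phi$ is Lipschitz on $[\inf g,\sup g]$. Then
\[
  \Phi(\nu^V)\le\sup\big\{\Phi(\zeta^V):\zeta\in\cG
  \text{ is supported on a line}\big\}.
\]
\end{lemma}

This is a localization lemma in the tradition of Lov\'asz and Simonovits
\cite{ls}, and we prove it by studying a maximizer, as Fradelizi and Gu\'edon
\cite{fg} do. Those arguments cut the measure by half-spaces, which would take
us outside $\cG$. We instead perturb by the factors $e^{tU-t^2U^2/2}$ with $U$
affine, which equal $1+tU$ up to third order. They are the infinitesimal steps
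of Eldan's stochastic localization \cite{eldan}. Choosing the direction of such
steps so as to preserve a constraint is an idea used in \cite{klartag}.

The third step settles the problem on a line.

\begin{lemma}\label{lem:line}
Let $\zeta$ be a probability measure on $\R$ with all exponential moments whose
linear tilts have variance at most $C$. Let $\eta=g\zeta$ be a probability
measure, where $g:\R\to[0,\infty)$ is log-concave. Then $\eta$ has variance at
most $C$ and satisfies $\Tone(C)$.
\end{lemma}

The variance bound is a classical consequence of relative log-concavity
\cite{whitt}. To obtain T1 we split the line into pieces on which mass moves in
a single direction. On each piece $W_1$ is a difference of means.

For the Poincar\'e and log-Sobolev inequalities we need one more lemma, a
routine consequence of \cite{fg}. Let $q\ge0$ be continuous on an open convex
set $\Omega\subset\R^d$. A \emph{segment measure} of $q$ is a probability
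measure on $\R$ with density proportional to
\begin{equation}\label{eq:segment}
  e^{as}\,q(z+se)\,\mathbf 1_{[s_1,s_2]}(s),
\end{equation}
where $a\in\R$, $e$ is a unit vector, and $z+[s_1,s_2]e\subset\Omega$.

\begin{lemma}\label{lem:segments}
Suppose that all segment measures of $q$ have variance at most $C$, or all
satisfy $\PI(C)$, or all satisfy $\LS(C)$. Let $\eta\in\cP_2(\R^d)$ have density
proportional to $e^{-V}q\mathbf 1_\Omega$, with $V$ finite and convex. Then
$\eta$ satisfies $\Cov(\eta)\preceq CI$, $\PI(C)$ or $\LS(C)$, respectively.
\end{lemma}

These lemmas combine to give our main tool.

\begin{proposition}\label{prop:tilt}
Let $\kappa=\kappa(\nu)<\infty$ and let $V$ be convex with $\nu(e^{-V})>0$. Then
$\nu^V$ satisfies $\Tone(\kappa)$. If all Gaussian tilts of $\nu$ satisfy
$\PI(C)$, or all satisfy $\LS(C)$, then so does $\nu^V$.
\end{proposition}

\begin{proof}
For $j\ge j_0$ large, the functions $V_j(y)=\inf_z\{V(z)+j\norm{y-z}\}$ are
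convex and Lipschitz, and they increase to $V$. Lemma \ref{lem:closure}(i) gives
$e^{-V_{j_0}}\in L^1(\nu)$, so $\nu^{V_j}\to\nu^V$ by dominated convergence. We
may therefore assume that $V$ is Lipschitz.

Fix a bounded Lipschitz $f$ and let $\Phi(\eta)=\log\eta(e^f)-\eta(f)$. If
$\zeta\in\cG$ is supported on a line, its linear tilts belong to $\cG$ and so
have variance at most $\kappa$. Lemma \ref{lem:line} gives
$\Phi(\zeta^V)\le\frac\kappa2\Lip(f)^2$. By Lemma \ref{lem:needle} the same
bound holds for $\Phi(\nu^V)$, and this is \eqref{eq:bg}. The second assertion
is proved in Appendix \ref{app:tilt}.
\end{proof}

\section{General Target Measures}\label{sec:general}

We can now state the characterization. A \emph{source} is any
$\mu\in\cP_2(\R^d)$.

\begin{theorem}\label{thm:main}
Let $\nu\in\cP_2(\R^d)$, $\eps>0$ and $0<C<\infty$. The following are
equivalent.
\begin{enumerate}
\item[(a)] $\kappa(\nu)\le C$.
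\item[(b)] For every source $\mu$ and $\mu$-almost every $x$, the conditional
$\pi_\eps(\cdot|x)$ satisfies $\Tone(C)$.
\item[(c)] For every source $\mu$, the map $T_\eps$ agrees $\mu$-almost
everywhere with a $(C/\eps)$-Lipschitz map.
\item[(d)] For every source $\mu$ and every $\gamma\in\Pi(\mu,\nu)$,
\[
  \norm{T_\gamma-T_\eps}_{L^2(\mu)}^2\le2C\,\KL(\gamma\|\pi_\eps).
\]
\item[(e)] For all sources $\mu,\mu'$, with EOT maps $T_\eps,T_\eps'$ to $\nu$,
and all jointly distributed $X\sim\mu$ and $X'\sim\mu'$,
\[
  \E\norm{T_\eps(X)-T'_\eps(X')}^2\le(C/\eps)^2\,\E\norm{X-X'}^2.
\]
\end{enumerate}
When they hold, (b) and (c) hold at every $x\in\R^d$, and the couplings satisfy
$W_1(\pi_\eps,\pi'_\eps)\le(1+C/\eps)\,W_2(\mu,\mu')$.
\end{theorem}

In particular, each property holds for all $\eps$ once it holds for one.

\begin{proof}
Assume (a). Then $\nu$ has all exponential moments, and Proposition
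\ref{prop:tilt} with \eqref{eq:cond} gives (b) at every $x$. Hence the
conditionals have covariance at most $CI$, and \eqref{eq:hess} gives (c). A
difference of means is at most $W_1$, so
\[
  \norm{T_\gamma(x)-T_\eps(x)}^2
  \le2C\,\KL\big(\gamma(\cdot|x)\,\|\,\pi_\eps(\cdot|x)\big).
\]
Integrating and using the chain rule for relative entropy gives (d).

For (e) we compare the conditionals in relative entropy, in the spirit of
\cite{dnp,ccgt}. Let $\eta=\pi_\eps(\cdot|X)$ and $\eta'=\pi'_\eps(\cdot|X')$.
By \eqref{eq:form}, almost surely
\[
  \eps\,\KL(\eta\|\eta')+\eps\,\KL(\eta'\|\eta)
  =\ip{X-X'}{b(\eta)-b(\eta')}+(\eta-\eta')(\psi'-\psi).
\]
The last term has expectation zero, because $\E\eta=\E\eta'=\nu$ and
$\psi,\psi'\in L^1(\nu)$. Applying $\Tone(C)$ to both entropies gives
\[
  \E W_1^2(\eta,\eta')\le\frac C\eps\,\E\big[\norm{X-X'}\,W_1(\eta,\eta')\big].
\]
The left side is finite since $\nu\in\cP_2(\R^d)$. By Cauchy--Schwarz it is at
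most $(C/\eps)^2\E\norm{X-X'}^2$, which proves (e). If $F$ is $1$-Lipschitz on
$\R^{2d}$, then
$\eta(F(X,\cdot))-\eta'(F(X',\cdot))\le\norm{X-X'}+W_1(\eta,\eta')$. Taking
expectations under a $W_2$-optimal coupling gives the bound on
$W_1(\pi_\eps,\pi_\eps')$.

For the converses we use the familiar fact that adding Gaussian noise produces
an EOT coupling (compare \cite{rw}). Fix $A\succ0$, take independent $Y\sim\nu$
and $Z\sim N(0,I)$, and let $\mu_A$ be the law of
\[
  X=\eps\,(AY+A^{1/2}Z).
\]
The law of $(X,Y)$ is proportional to
\[
  \exp\Big(\frac{\ip xy}{\eps}-\frac{\ip{x}{A^{-1}x}}{2\eps^2}
  -\frac{\ip{y}{Ay}}2\Big)\,dx\,d\nu(y).
\]
It has the form \eqref{eq:form}, so it is the EOT coupling of $\mu_A$ and $\nu$.
The density of $\mu_A$ and the function $p$ are positive and continuous, and
\begin{equation}\label{eq:channel}
  \pi_\eps(\cdot|x)=\nu_{A,x/\eps},\qquad
  \eps\nabla T_\eps(x)=\Cov(\nu_{A,x/\eps}).
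\end{equation}
This covariance is continuous in $x$. Hence either of (b) and (c) bounds it by
$CI$ at every $x$. We show in Appendix \ref{app:converse} that (d) and (e) do so
too. As $A$ is arbitrary, (a) follows.
\end{proof}

The proof shows that the worst sources are noisy linear images of the target.
They have smooth densities, and they are subGaussian when $\nu$ is. The same
sources are extremal for the other two inequalities.

\begin{theorem}\label{thm:lsi}
Let $\nu\in\cP_2(\R^d)$ and $\eps>0$. The conditionals $\pi_\eps(\cdot|x)$
satisfy $\LS(C)$ for every source $\mu$ and $\mu$-almost every $x$ if and only
if every Gaussian tilt of $\nu$ satisfies $\LS(C)$. The same is true of
$\PI(C)$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:channel} and the weak continuity of
$a\mapsto\nu_{A,a}$. Conversely, either inequality for the Gaussian tilts gives
$\kappa(\nu)\le C$, and Proposition \ref{prop:tilt} applies.
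\end{proof}

We record the consequence for estimation. The estimator $\hat T_n(x)$ of
\cite{stromme,wma} splits $n$ samples from each measure into $k$ batches of size
$m$. In each batch it replaces one source point by $x$ and evaluates the sample
EOT map there. It then averages the $k$ values.

\begin{corollary}\label{cor:rate}
Suppose that $\kappa(\nu)<\infty$ and that $e^{\norm{\cdot}^2/(2d\sigma^2)}$ has
integral at most $2$ under both $\mu$ and $\nu$. Then, with $C_d$ depending only
on $d$,
\[
  \E\norm{\hat T_n-T_\eps}_{L^2(\mu)}^2\le\kappa(\nu)\left[\frac dk
  +C_d\Big(1+\frac{\sigma^{\lceil5d/2\rceil+6}}{\eps^{\lceil5d/4\rceil+3}}\Big)
  \frac1{\sqrt m}\right].
\]
\end{corollary}

\begin{proof}
By \cite[Lemma 2]{wma}, the variance is at most
$\operatorname{tr}\Cov(\nu)/k\le d\kappa(\nu)/k$. By \cite[Proposition 1 and
Corollary 1]{wma}, the expected batch coupling $\tilde\pi$ lies in
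$\Pi(\mu,\nu)$ and $\E\hat T_n=T_{\tilde\pi}$. By \cite[Proposition 2 and
Theorem 1]{wma}, which are due to \cite{stromme} and \cite{mnw}, the second term
in the brackets bounds $2\KL(\tilde\pi\|\pi_\eps)$. Now apply Theorem
\ref{thm:main}(d).
\end{proof}

A support of diameter $D$ gives $\kappa(\nu)\le D^2/4$, and $c$-strong
log-concavity gives $\kappa(\nu)\le1/c$. With $k=n^{1/3}$, Corollary
\ref{cor:rate} therefore covers both cases in which \cite{wma} obtain the rate
$n^{-1/3}$. We do not claim that this rate is optimal. What Theorem
\ref{thm:main} shows is that the inequality (d) behind it holds uniformly in the
source for precisely the targets with $\kappa(\nu)<\infty$.

\section{Target Measures with a Density}\label{sec:density}

We next make $\kappa(\nu)$ explicit. For any probability measure on $\R$, Lemmas
\ref{lem:closure} and \ref{lem:line} give
\begin{equation}\label{eq:oned}
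  \kappa(\nu)=\sup_{a\in\R}\frac{d^2}{da^2}\log\nu(e^{ay}),
\end{equation}
where the right side is read as $\infty$ if some exponential moment is infinite.
A continuous density in any dimension reduces to this case.

\begin{theorem}\label{thm:segments}
Let $\nu$ have a density $q$ that is continuous on an open convex set $\Omega$
and zero outside it. Then $\kappa(\nu)$ is the supremum of the variances of the
segment measures of $q$:
\[
  \kappa(\nu)=\sup\ \frac{d^2}{da^2}\log\int_{s_1}^{s_2}e^{as}q(z+se)\,ds .
\]
On a line where the integral over the whole chord $\{s:z+se\in\Omega\}$ is
finite for all $a$, the segments may be replaced by that chord.
\end{theorem}

No constant depending on the dimension appears in this formula. Under a mild
regularity assumption it leads to a description of all admissible targets.

\begin{theorem}\label{thm:structure}
Let $\nu\in\cP_2(\R^d)$ have density $e^{-W}$ with $W\in C^2(\R^d)$. Suppose
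that, for some $L\ge0$, either $\nabla^2W\succeq-LI$ everywhere or
$\nabla^2W\preceq LI$ everywhere. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa=\kappa(\nu)$ is finite.
\item[(ii)] There are $c>0$ and $B\ge0$ such that, for all $y,y'$,
\[
  \ip{\nabla W(y)-\nabla W(y')}{y-y'}\ge c\norm{y-y'}^2-B\norm{y-y'}.
\]
\item[(iii)] $W$ is the sum of a strongly convex function and a bounded one.
\item[(iv)] The conditionals satisfy $\LS(C)$ with a single $C$ for all sources,
all $\eps$ and all $x$.
\end{enumerate}
Moreover, (i) implies (ii) with $c=1/\kappa$ and
$B=10/\sqrt\kappa+20L\sqrt\kappa$, and (ii) implies
$\kappa\le(c^{-1/2}+B/c)^2$.
\end{theorem}

Together with the lower Hessian bound, (ii) is the convexity at large distances
assumed in \cite{conforti}. The new implication is from (i) to (ii). Within this
class of targets, that assumption is forced as soon as one asks for a Lipschitz
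bound that is uniform in the source.

Gaussian smoothing transfers part of this description to arbitrary measures.

\begin{corollary}\label{cor:conv}
For every probability measure $\rho$ on $\R^d$ and every $\tau>0$,
\[
  \kappa\big(\rho*N(0,\tau^2I)\big)\le\kappa(\rho)+\tau^2 .
\]
If $\kappa(\rho)<\infty$, then the density of $\rho*N(0,I)$ lies within constant
factors of a strongly log-concave density. For $d=1$ the converse also holds.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Sharp Constants}

Let $\nu$ be uniform on a convex body of diameter $D$. On a segment of length
$\ell$, the measure \eqref{eq:segment} has variance
$\frac{\ell^2}{4}(u^{-2}-\sinh^{-2}u)$ with $u=a\ell/2$. Comparing Taylor
coefficients gives $(3-u^2)\sinh^2u\le3u^2$, so this variance is largest at
$a=0$. By Theorem \ref{thm:segments},
\[
  \kappa(\nu)=D^2/12 .
\]
In particular, the best Lipschitz constant valid for all EOT maps to the uniform
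measure on $[0,1]^d$ is exactly $d/(12\eps)$.

Next let $\nu=\rho*N(0,\tau^2I)$, with $\rho$ supported in a ball of radius $R$.
Corollary \ref{cor:conv} gives
\[
  \kappa(\nu)\le\tau^2+R^2 .
\]
Equality holds when $\rho$ is uniform on two antipodal points, since then
$\norm{\Cov(\nu)}_{\mathrm{op}}=\tau^2+R^2$. The covariance bound of \cite{bp}
gives $(\tau+R)^2$ here. A T1 constant of this order cannot be obtained from a
log-Sobolev inequality, because the Poincar\'e constant of the two-component
mixture grows exponentially in $R^2/\tau^2$ \cite{cm}.

\subsection{Gaussian Mixture Models}

\begin{proposition}\label{prop:gmm}
Let $\nu=\sum_iw_iN(y_i,\Sigma_i)$ be a finite mixture with $w_i>0$ and
$\Sigma_i\succ0$. If $\kappa(\nu)<\infty$, then one of the covariances, say
$\Sigma_1$, satisfies $\Sigma_1\succeq\Sigma_i$ for all $i$. Conversely, suppose
that this holds and that each $i$ has $\Sigma_i=\Sigma_1$, or
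$\Sigma_i\prec\Sigma_1$, or $y_i=y_1$. Then $\kappa(\nu)<\infty$.
\end{proposition}

Corollary \ref{cor:rate} thus applies to all finite mixtures of isotropic
Gaussians. These include the mixture targets that represent the general
subGaussian case in the experiments of \cite{wma}.

When the covariances are not comparable, a single source can already fail. Take
\[
  \nu=\tfrac12N\big(0,\diag(1,\tfrac12)\big)
     +\tfrac12N\big(0,\diag(\tfrac12,1)\big).
\]
The tilt $\nu_{I,(t,t)}$ is an equal mixture of Gaussians with means $(t/2,t/3)$
and $(t/3,t/2)$, so its covariance has norm at least $t^2/72$. The converses in
Theorem \ref{thm:main} are proved for one $A$ at a time. Hence for the source
$\mu_I$, itself a mixture of two Gaussians, none of (b), (c) and (d) holds with
any finite constant.

\subsection{Lattice Measures}

For the discrete Gaussian on $\mathbb Z$, the second derivative in
\eqref{eq:oned} is periodic in $a$, so $\kappa$ is finite. In contrast, every
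$\nu$ whose support is $\mathbb Z^2$ has $\kappa(\nu)=\infty$. Indeed, the
segment from $(0,0)$ to $(N,1)$ contains only two lattice points. Restricting
$\nu$ to it and tilting to equal weights gives a measure $\nu^V$ with $V$ convex
and variance $(N^2+1)/4$. Proposition \ref{prop:tilt} then gives
$\kappa(\nu)\ge(N^2+1)/4$ for every $N$.

So finiteness of $\kappa$ is not preserved by products, and the converse in
Corollary \ref{cor:conv} fails for $d=2$. The example also shows that Definition
\ref{def:kappa} cannot be restricted to diagonal matrices $A$: those tilts of
the planar discrete Gaussian are product measures with uniformly bounded
covariance.

\section{Open Problems and Conclusion}

\paragraph{The Quadratic Transport Inequality.} Does Talagrand's T2 inequality
pass from Gaussian tilts to all log-concave tilts with the same constant? Our
proof for T1 uses the identity between $W_1$ and a difference of means for
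ordered measures, which has no counterpart for $W_2$.

\paragraph{Singular Targets.} On the line, a purely atomic measure with
unbounded support can have finite $\kappa$. For $d\ge2$, must a measure with
full support and finite $\kappa$ be absolutely continuous?

\paragraph{Smooth Sources.} Over all sources, the Lipschitz constant is exactly
proportional to $1/\eps$. Over sources whose potential has Hessian at most $I$,
it stays bounded as $\eps\to0$ when the target is strongly log-concave
\cite{cp}. Characterizing the targets with this property would give a converse
to Caffarelli's contraction theorem.

\paragraph{Conclusion.} Compact support and strong log-concavity are two ways of
bounding the single quantity $\kappa(\nu)$. This quantity is the exact
worst-case constant for concentration of the EOT conditionals and for the
regularity and stability of the EOT map. For continuous densities it can be
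computed one line at a time.

\begin{thebibliography}{99}
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.
\bibitem{bg} S. G. Bobkov and F. G\"otze. Exponential integrability and
transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct.
Anal.}, 163, 1999.
\bibitem{bp} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz
transport maps. arXiv:2404.15205, 2024.
\bibitem{cm} D. Chafa\"i and F. Malrieu. On fine properties of mixtures with
respect to concentration of measure and Sobolev type inequalities. \emph{Ann.
Inst. H. Poincar\'e Probab. Stat.}, 46, 2010.
\bibitem{ce} Y. Chen and R. Eldan. Localization schemes: a framework for proving
mixing bounds for Markov chains. In \emph{FOCS}, 2022.
\bibitem{cp} S. Chewi and A.-A. Pooladian. An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954,
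2022.
\bibitem{ccgt} A. Chiarini, G. Conforti, G. Greco, and L. Tamanini. A
semiconcavity approach to stability of entropic plans and exponential
convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.
\bibitem{conforti} G. Conforti. Weak semiconvexity estimates for Schr\"odinger
potentials and logarithmic Sobolev inequality for Schr\"odinger bridges.
\emph{Probab. Theory Related Fields}, 189, 2024.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of
optimal transport. In \emph{NeurIPS}, 2013.
\bibitem{delmoral} P. Del Moral. A contraction theory for Sinkhorn and
Schr\"odinger bridges via log-Sobolev inequalities. arXiv:2503.15963, 2025.
\bibitem{dnp} V. Divol, J. Niles-Weed, and A.-A. Pooladian. Tight stability
bounds for entropic Brenier maps. arXiv:2404.02855, 2024.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
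\bibitem{es} R. Eldan and O. Shamir. Log concavity and concentration of
Lipschitz functions on the Boolean hypercube. \emph{J. Funct. Anal.}, 282, 2022.
\bibitem{fg} M. Fradelizi and O. Gu\'edon. The extreme points of subsets of
$s$-concave probabilities and a geometric localization theorem. \emph{Discrete
Comput. Geom.}, 31, 2004.
\bibitem{gs} N. Gozlan and M. Sylvestre. Global regularity estimates for optimal
transport via entropic regularisation. arXiv:2501.11382, 2025.
\bibitem{hu} D. H. Hyers and S. M. Ulam. Approximately convex functions.
\emph{Proc. Amer. Math. Soc.}, 3, 1952.
\bibitem{klartag} B. Klartag. Eldan's stochastic localization and tubular
neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.}, 28, 2018.
\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an
improved volume algorithm. \emph{Random Structures Algorithms}, 4, 1993.
\bibitem{mnw} G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal
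transport: sample complexity and the central limit theorem. In \emph{NeurIPS},
2019.
\bibitem{nutz} M. Nutz. Introduction to entropic optimal transport. Lecture
notes, Columbia University, 2021.
\bibitem{pnw} A.-A. Pooladian and J. Niles-Weed. Entropic estimation of optimal
transport maps. arXiv:2109.12004, 2021.
\bibitem{rw} P. Rigollet and J. Weed. Entropic optimal transport is
maximum-likelihood deconvolution. \emph{C. R. Math.}, 356, 2018.
\bibitem{stromme} A. Stromme. Sampling from a Schr\"odinger bridge. In
\emph{AISTATS}, 2023.
\bibitem{wma} M. Werenski, J. M. Murphy, and S. Aeron. Estimation of
entropy-regularized optimal transport maps between non-compactly supported
measures. arXiv:2311.11934, 2023.
\bibitem{whitt} W. Whitt. Uniform conditional variability ordering of
probability distributions. \emph{J. Appl. Probab.}, 22, 1985.
\end{thebibliography}

\appendix

\section{Proofs From Section \ref{sec:overview}}

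\subsection{Proof of Lemma \ref{lem:closure}}

\begin{proof}
Let $\mathcal S$ be the set of probability measures $\zeta$ with finite mean
such that
\[
  \zeta\big(e^{\ip{a}{y-b(\zeta)}}\big)\le e^{\kappa\norm a^2/2}
  \qquad\text{for all }a\in\R^d .
\]
The logarithm of the Laplace transform of $\nu_{A,a_0}$ has Hessian
$\Cov(\nu_{A,a_0+a})\preceq\kappa I$ at $a$. Hence $\mathcal S$ contains all
Gaussian tilts of $\nu$.

Expanding at $a=0$ gives $\Cov(\zeta)\preceq\kappa I$ on $\mathcal S$. The
inequality $e^{t\norm y}\le\sum_{u\in\{\pm1\}^d}e^{t\ip uy}$, for $t\ge0$, gives
the moment bound in (i) on $\mathcal S$.

If a sequence in $\mathcal S$ converges weakly, then it is tight, and by
Chebyshev's inequality its means are bounded. Functions of at most exponential
growth are then uniformly integrable along the sequence. This proves the
continuity in (ii) on $\mathcal S$ and shows that $\mathcal S$ is closed, so
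$\cG\subset\mathcal S$. Compactness follows from Prokhorov's theorem.

If $\nu_{A_j,a_j}\to\zeta$, this continuity gives
$\nu_{A_j+A,\,a_j+a}\to\zeta_{A,a}$, which is (iii). Finally
$\nu_{I/j,0}\to\nu$, so $\nu\in\cG$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:needle}}

\begin{proof}
Fix $\delta>0$, and for $\zeta\in\cG$ define
\[
  \Psi(\zeta)=\Phi(\zeta^V)
  -\delta\Big(2\,\zeta^V(\norm y^2)-\norm{b(\zeta^V)}^2\Big).
\]
The subtracted term is at least $\delta\norm{b(\zeta^V)}^2$, and $\Phi$ is
bounded. With $L=\Lip(V)$ and $r=\norm{y-b(\zeta)}$ we have
\[
  \norm{b(\zeta^V)-b(\zeta)}\le\frac{\zeta(re^{Lr})}{\zeta(e^{-Lr})}
  \le\zeta(re^{Lr})\,\zeta(e^{Lr}),
\]
which is bounded on $\cG$ by Lemma \ref{lem:closure}(i). Hence
$\Psi(\zeta)\to-\infty$ as $\norm{b(\zeta)}\to\infty$. By Lemma
\ref{lem:closure}(ii), $\Psi$ is continuous and attains its maximum at some
$\zeta_*\in\cG$. Put $\eta=\zeta_*^V$ and $\Sigma=\Cov(\eta)$.

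We claim that $\Sigma$ has rank at most one. Let $u$ be any vector orthogonal to
$\eta\big(g\cdot(y-b(\eta))\big)$, and set $U(y)=\ip{u}{y-b(\eta)}$. Then
\[
  \eta(U)=0,\qquad\eta(gU)=0,\qquad\eta(yU)=\Sigma u .
\]
For $t\in\R$, let $\zeta_t\propto e^{tU-t^2U^2/2}\zeta_*$. This measure belongs
to $\cG$ by Lemma \ref{lem:closure}(iii), and
$\zeta_t^V\propto e^{tU-t^2U^2/2}\eta$.

The function $e^{s-s^2/2}$ has a bounded third derivative, and its second
derivative vanishes at $0$. So $e^{s-s^2/2}=1+s+O(|s|^3)$ uniformly on $\R$. As
$\eta$ has all moments, every $F$ of polynomial growth satisfies
\[
  \zeta_t^V(F)=\eta(F)+t\,\eta(FU)+O(|t|^3)\qquad\text{as }t\to0.
\]
We apply this to $g$, $h$, $\norm y^2$ and the coordinates of $y$. The term
$\phi(\zeta_t^V(g))$ changes only by $O(|t|^3)$, and the terms linear in $t$
cancel between $t$ and $-t$. What remains is
\[
  \Psi(\zeta_t)+\Psi(\zeta_{-t})-2\Psi(\zeta_*)
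  =2\delta t^2\norm{\Sigma u}^2+O(|t|^3).
\]
The left side is nonpositive, so $\Sigma u=0$. This holds for all $u$ in a
subspace of dimension at least $d-1$, which proves the claim.

Thus $\eta$ is supported on a line. So is $\zeta_*$, which has the same null
sets. Finally $\Psi(\nu)\le\Psi(\zeta_*)\le\Phi(\zeta_*^V)$, and
$\Psi(\nu)\to\Phi(\nu^V)$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:line}}

\begin{proof}
A log-concave function is bounded by the exponential of an affine function, so
$\eta$ has all exponential moments.

\emph{The variance.} We may assume that $\eta$ is not a point mass. Its mean
then lies in the interior of the convex hull of the support of $\zeta$, so some
linear tilt $\zeta'$ of $\zeta$ has the same mean. The density $k=d\eta/d\zeta'$
is log-concave, and $k-1$ is orthogonal to the affine functions under $\zeta'$.
The set $J=\{k\ge1\}$ is a nonempty interval.

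If $J$ is bounded, with endpoints $s_1\le s_2$, then $(s-s_1)(s-s_2)(k(s)-1)\le0$
for all $s$. Integrating gives $\eta(s^2)\le\zeta'(s^2)$, so the variance of
$\eta$ is at most that of $\zeta'$.

If $J$ is a half-line with endpoint $s_1$, then $(s-s_1)(k(s)-1)$ has constant
sign and integral zero. So $k=1$ almost everywhere off $\{s_1\}$, and
$\eta=\zeta'$ because the total masses agree. If $J=\R$, then again
$\eta=\zeta'$. In every case the variance of $\eta$ is at most $C$.

\emph{The transport inequality.} Let $f$ be bounded with $\lambda=\Lip(f)$. Put
$h=e^f/\eta(e^f)$ and $\xi=h\eta$. Let $Q:(0,1)\to\R$ be the quantile function
of $\eta$, and define
\[
  H(u)=\int_0^u\big(h(Q(v))-1\big)\,dv .
\]
The function $H$ is Lipschitz with $H(0)=H(1)=0$. Its derivative vanishes almost
everywhere on $\{H=0\}$, so $h\circ Q=1$ almost everywhere on that set.

Let $J_i$ be the components of $\{H\neq0\}$, with lengths $w_i$. Let $\eta_i$ be
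the image under $Q$ of the uniform law on $J_i$, and let $\xi_i=h\eta_i$. Since
$H$ vanishes at both ends of $J_i$, each $\xi_i$ is a probability measure.
Moreover,
\begin{equation}\label{eq:split}
  \xi(f)-\eta(f)=\sum_iw_i\big(\xi_i(f)-\eta_i(f)\big),\qquad
  \KL(\xi\|\eta)=\sum_iw_i\KL(\xi_i\|\eta_i).
\end{equation}
As $H$ has constant sign on $J_i$ and $Q$ is nondecreasing, one of $\xi_i$ and
$\eta_i$ stochastically dominates the other. The functions $\lambda s\pm f(s)$
are nondecreasing, and therefore
\[
  |\xi_i(f)-\eta_i(f)|\le\lambda\,|b(\xi_i)-b(\eta_i)| .
\]

The density $d\eta_i/d\eta$ equals $1/w_i$ in the interior of an interval, is at
most $1/w_i$ at its endpoints, and vanishes elsewhere. Such a function is
log-concave. The first part therefore applies to every linear tilt of $\eta_i$,
which gives $\log\eta_i(e^{a(s-b(\eta_i))})\le Ca^2/2$ for all $a$. By the
Donsker--Varadhan inequality,
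\[
  a\big(b(\xi_i)-b(\eta_i)\big)\le\KL(\xi_i\|\eta_i)+Ca^2/2 .
\]
Take $a=\pm\lambda$ and combine with the previous display. This yields
\[
  \xi_i(f)-\eta_i(f)-\KL(\xi_i\|\eta_i)\le C\lambda^2/2 .
\]
Summing with the weights $w_i$, whose total is at most one, and using
\eqref{eq:split}, we obtain
\[
  \log\eta(e^f)-\eta(f)=\xi(f)-\eta(f)-\KL(\xi\|\eta)\le C\lambda^2/2 .
  \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:segments}}

We use the following special case of the localization theorem of Fradelizi and
Gu\'edon.

\begin{theorem}[{\cite[Theorems 1 and 2]{fg}}]\label{thm:fg}
Let $K\subset\R^d$ be compact and convex, and let $F,G$ be continuous on $K$.
Among log-concave probability measures $\sigma$ on $K$ with $\sigma(F)\ge0$,
assumed to exist, the maximum of $\sigma(G)$ is attained either at a point mass
or at a measure with log-affine density on a segment and with $\sigma(F)=0$.
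\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:segments}]
By exhausting $\Omega$, it suffices to treat the normalized restriction $\eta_K$
of $\eta$ to a compact convex set $K\subset\Omega$ of positive measure. Suppose
that a function $f$ violates the inequality for $\eta_K$. The covariance bound
is the inequality $\PI(C)$ for affine $f$, so we treat these two cases together.
In them, normalize so that $\eta_K(f)=0$, let $M=\max_K|f|$, and set
\[
  F=fq,\qquad G=\big(f^2-Mf-C\norm{\nabla f}^2\big)q .
\]
For $\LS(C)$, normalize so that $\eta_K(f^2)=1$ and set
\[
  F=(1-f^2)q,\qquad G=\big(f^2\log f^2-2C\norm{\nabla f}^2\big)q .
\]
In each case the log-concave measure $\sigma\propto e^{-V}\mathbf 1_K\,dy$ has
$\sigma(F)=0$ and $\sigma(G)>0$.

At any point where $G>0$ we have $F<0$, so the maximizer in Theorem
\ref{thm:fg} is not a point mass. Hence some log-affine $\sigma'$ on a segment
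has $\sigma'(F)=0$ and $\sigma'(G)>0$. After normalization, $q\sigma'$ is a
segment measure. The derivative of $f$ along the segment is at most
$\norm{\nabla f}$ in absolute value, so the restriction of $f$ violates the
inequality for this segment measure. This contradicts the hypothesis.
\end{proof}

\subsection{Proof of the Second Part of Proposition \ref{prop:tilt}}
\label{app:tilt}

\begin{proof}
As before we may take $V$ Lipschitz. For a fixed test function $f$, the two
functionals
\[
  \Var_\eta(f)-C\eta(\norm{\nabla f}^2),\qquad
  \Ent_\eta(f^2)-2C\eta(\norm{\nabla f}^2)
\]
have the form required in Lemma \ref{lem:needle}, with $g=f$ and $g=f^2$
respectively. It therefore suffices to prove the inequality for $\zeta^V$, where
$\zeta\in\cG$ is supported on a line. We identify this line with $\R$. All
linear tilts of $\zeta$ lie in $\cG$, so they satisfy the inequality with
constant $C$.

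For $\tau>0$, let $q$ be the density of $\zeta*N(0,\tau)$. Its linear tilts are
$\zeta_{0,a}*N(\tau a,\tau)$. Poincar\'e and log-Sobolev constants are
subadditive under convolution, so these tilts satisfy the inequality with
constant $C+\tau$.

Their normalized restrictions to compact intervals satisfy it with the same
constant. To see this, extend a test function by constants on both sides of the
interval, and note that the integrands in
\[
  \Var_\eta(f)=\min_t\eta\big((f-t)^2\big),\qquad
  \Ent_\eta(f^2)=\min_{t>0}\eta\big(f^2\log(f^2/t)-f^2+t\big)
\]
are nonnegative.

Thus all segment measures of $q$ satisfy the inequality with constant $C+\tau$.
By Lemma \ref{lem:segments}, so does $(\zeta*N(0,\tau))^V$. This measure
converges weakly to $\zeta^V$ as $\tau\to0$.
\end{proof}

\section{Proofs From Section \ref{sec:general}}\label{app:converse}

We complete the proof of Theorem \ref{thm:main}. Throughout, $\mu=\mu_A$, a
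point $x_0\in\R^d$ is fixed, and $B_r$ is the ball of radius $r$ around $x_0$.
We must show that $\eta=\pi_\eps(\cdot|x_0)$ has covariance at most $CI$.

\subsection{Proof that (d) Implies (a)}

\begin{proof}
Let $h$ be bounded with compact support and $\eta(h)=0$. Put $g=h\,p(x_0,\cdot)$,
so that $\nu(g)=0$. Fix a closed ball $B'$ that does not contain $x_0$, and for
small $r$ let
\[
  k=\frac{\mathbf 1_{B_r}}{\mu(B_r)}-\frac{\mathbf 1_{B'}}{\mu(B')} .
\]
The function $p$ is bounded below on compact sets. Hence for small $s$, the
function $p(x,y)+s\,k(x)g(y)$ is the density of a coupling
$\gamma_s\in\Pi(\mu,\nu)$. It satisfies
\[
  T_{\gamma_s}-T_\eps=s\,k\,\eta(hy),\qquad
  \KL(\gamma_s\|\pi_\eps)=\frac{s^2}2\iint\frac{k^2g^2}{p}\,d\mu\,d\nu+O(|s|^3).
\]
Applying (d) and letting $s\to0$ gives
\[
  \norm{\eta(hy)}^2\le C\int\Big(\int\frac{g(y)^2}{p(x,y)}\,d\nu(y)\Big)
  \frac{k(x)^2}{\mu(k^2)}\,d\mu(x).
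\]
As $r\to0$ we have $\mu(B_r)\to0$. So the probability measures
$k^2\mu/\mu(k^2)$ converge to $\delta_{x_0}$ while staying in a fixed compact
set. The inner integral is continuous in $x$, and we obtain
$\norm{\eta(hy)}^2\le C\eta(h^2)$.

By density this holds for all mean-zero $h\in L^2(\eta)$. Taking
$h=\ip{e}{y-b(\eta)}$ for a unit vector $e$ gives $\ip{e}{\Cov(\eta)e}\le C$.
\end{proof}

\subsection{Proof that (e) Implies (a)}

\begin{proof}
Fix $v\in\R^d$ and let $X'=X+v\mathbf 1_{B_r}(X)$. Let $\varphi_r$ and $T_r$ be
the potential and the EOT map for the law of $X'$. The convex function
$\varphi_r$ is finite Lebesgue-almost everywhere outside $B_r$, and hence
everywhere. So $T_r=\nabla\varphi_r$ is a monotone map on $\R^d$. By (e),
\[
  \int_{B_r}\norm{T_r(x+v)-T_\eps(x)}^2d\mu
  +\int_{B_r^c}\norm{T_r-T_\eps}^2d\mu
  \le\frac{C^2\norm v^2}{\eps^2}\,\mu(B_r).
\]
The first integral yields points $x_r\in B_r$ with
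\begin{equation}\label{eq:xr}
  \norm{T_r(x_r+v)-T_\eps(x_r)}\le C\norm v/\eps .
\end{equation}
The second shows that, along some sequence $r\to0$, we have
$T_r(z)\to T_\eps(z)$ for almost every $z$. By \eqref{eq:xr} we may also assume
that $T_r(x_r+v)$ converges to some $\omega$.

Passing to the limit in the monotonicity inequality for $T_r$ gives
\[
  \ip{T_\eps(z)-\omega}{z-x_0-v}\ge0
\]
for almost every $z$, and hence for all $z$ by continuity. Letting $z$ approach
$x_0+v$ from every direction shows that $\omega=T_\eps(x_0+v)$. Now
\eqref{eq:xr} gives $\norm{T_\eps(x_0+v)-T_\eps(x_0)}\le C\norm v/\eps$ for all
$v$, and \eqref{eq:channel} gives $\Cov(\eta)\preceq CI$.
\end{proof}

\section{Proofs From Section \ref{sec:density}}

\subsection{Proof of Theorem \ref{thm:segments}}

\begin{proof}
Lemma \ref{lem:segments} with quadratic $V$ shows that $\kappa(\nu)$ is at most
the supremum. For the reverse inequality, assume $\kappa(\nu)<\infty$ and fix a
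segment measure. Restrict $\nu$ to the closed cylinder of radius $r$ around the
segment, and tilt it by $e^{a\ip ey}$. By Proposition \ref{prop:tilt}, the
variance of $\ip{e}{y-z}$ under the resulting measure is at most $\kappa(\nu)$.
Since $q$ is continuous, the law of this variable converges to the segment
measure as $r\to0$, within a fixed compact interval. So the segment measure has
variance at most $\kappa(\nu)$.

For the last assertion, Lemma \ref{lem:line} bounds the supremum over segments
of a chord by the supremum over linear tilts of the whole chord. Dominated
convergence gives the opposite inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\begin{proof}
Fix a line and write $w(s)=W(z+se)$. Condition (ii) says that on every line
\begin{equation}\label{eq:mono}
  w'(s_2)-w'(s_1)\ge c(s_2-s_1)-B\qquad\text{for all }s_1<s_2 .
\end{equation}

\emph{(i) implies (ii).} Note that $\kappa>0$. Let $r=5\sqrt\kappa$ and
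$I=[s_1-2r,s_2+2r]$. By Theorem \ref{thm:segments}, the function
$\Lambda(a)=\log\int_Ie^{at-w(t)}dt$ satisfies $\Lambda''\le\kappa$. So its
derivative has an inverse $\alpha$, defined on the interior of $I$, with
$\alpha'\ge1/\kappa$.

Suppose that $[s-r,s+r]\subset I$. The density on $I$ proportional to
$e^{\alpha(s)t-w(t)}$ has mean $s$ and variance at most $\kappa$. By Chebyshev's
inequality it gives mass at least $16/25$ to the middle third of $[s-r,s+r]$. If
it were monotone on this interval, one of the outer thirds would have at least
as much mass, which is impossible. Hence
\begin{equation}\label{eq:crit}
  w'(t)=\alpha(s)\qquad\text{for some }t\in[s-r,s+r].
\end{equation}

Assume first that $w''\le L$. Applying \eqref{eq:crit} at $s_2+r$ and at $s_1-r$
gives
\[
  w'(s_2)\ge\alpha(s_2+r)-2Lr,\qquad w'(s_1)\le\alpha(s_1-r)+2Lr .
\]
Assume next that $w''\ge-L$. If $s_2-s_1\ge2r$, applying \eqref{eq:crit} at
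$s_2-r$ and at $s_1+r$ gives
\[
  w'(s_2)\ge\alpha(s_2-r)-2Lr,\qquad w'(s_1)\le\alpha(s_1+r)+2Lr .
\]
If $s_2-s_1<2r$, then directly $w'(s_2)-w'(s_1)\ge-2Lr$. In all three cases
\[
  w'(s_2)-w'(s_1)\ge\frac{s_2-s_1-2r}{\kappa}-4Lr ,
\]
which is \eqref{eq:mono} with the stated constants.

\emph{(ii) implies (iii).} Let $F=W-\frac c4\norm{\cdot}^2$. Along each line it
satisfies \eqref{eq:mono} with $c/2$ in place of $c$. Take $y,y'$ at distance
$\ell$, take $\theta\in(0,1)$, and set $y_\theta=(1-\theta)y+\theta y'$. The
midpoints of $[y,y_\theta]$ and $[y_\theta,y']$ are $\ell/2$ apart. So the
average slope of $F$ on the second segment, minus that on the first, is at least
$c\ell/4-B$. Therefore
\[
  (1-\theta)F(y)+\theta F(y')-F(y_\theta)
  \ge\theta(1-\theta)\,\ell\Big(\frac{c\ell}4-B\Big)\ge-\frac{B^2}{4c}.
\]
The theorem of Hyers and Ulam \cite{hu} states that a function on $\R^d$
satisfying the convexity inequality up to a fixed additive error is within a
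bounded distance of a convex function. Applying it to $F$ gives (iii).

\emph{(iii) implies (iv), and (iv) implies (i).} Write $W=W_0+H$, with $W_0$
being $c_0$-strongly convex and $H$ bounded. By the Bakry--\'Emery criterion and
the Holley--Stroock perturbation lemma \cite{bgl}, every $\nu^V$ with $V$ convex
satisfies $\LS(e^{\sup H-\inf H}/c_0)$. With \eqref{eq:cond} this gives (iv). By
\eqref{eq:channel}, (iv) implies (i).

\emph{The bound on $\kappa$.} Assume (ii), and let $S,S'$ be independent with
density proportional to $e^{as-w(s)}$ on $\R$. By \eqref{eq:mono}, this density
has Gaussian tails and is monotone near $\pm\infty$. Integration by parts is
thus justified and gives $\Cov(w'(S),S)=1$. With $v^2=\Var(S)$,
\[
  2=\E\big[(w'(S)-w'(S'))(S-S')\big]\ge2cv^2-\sqrt2\,Bv .
\]
Hence $cv^2\le1+Bv$, so $v\le c^{-1/2}+B/c$. Theorem \ref{thm:segments} gives
the bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:conv}}

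\begin{proof}
We may assume $\kappa(\rho)<\infty$. Let $q$ be the density of
$\rho*N(0,\tau^2I)$. Parametrize a line as $z+se$ with $z\perp e$, and let
$P=I-ee^\top$. Integrating first in $s$ gives
\[
  \int_\R e^{as}q(z+se)\,ds=\text{const}\cdot e^{\tau^2a^2/2}
  \int\exp\Big(a\ip ey-\frac{\norm{z-Py}^2}{2\tau^2}\Big)d\rho(y).
\]
The second derivative in $a$ of the logarithm equals $\tau^2$ plus the variance
of $\ip ey$ under $\rho_{A,a'}$, where $A=P/\tau^2$ and $a'=ae+z/\tau^2$. By
Lemma \ref{lem:closure} this variance is at most $\kappa(\rho)$. Theorem
\ref{thm:segments} gives the inequality.

The function $\log q+\norm{\cdot}^2/(2\tau^2)$ is the logarithm of a Laplace
transform, so it is convex. Hence $\nabla^2(-\log q)\preceq\tau^{-2}I$, and
Theorem \ref{thm:structure} gives the second claim.

For the converse, let $d=1$. Theorem \ref{thm:structure} shows that
$\kappa(\rho*N(0,1))$ is finite, and by \eqref{eq:oned} it equals
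$\kappa(\rho)+1$.
\end{proof}

\section{Proofs From Section \ref{sec:examples}}

\subsection{Proof of Proposition \ref{prop:gmm}}

\begin{proof}
For small $\tau$, the mixture is the convolution of some measure with
$N(0,\tau^2I)$. So its potential $W$ has Hessian bounded above, and Theorem
\ref{thm:structure} applies.

Suppose that $\kappa(\nu)<\infty$. By Theorem \ref{thm:structure}(iii), the
function
\[
  Q(y)=\lim_{t\to\infty}\frac{2W(ty)}{t^2}=\min_i\ip{y}{\Sigma_i^{-1}y}
\]
is convex. On a line, $Q$ is a minimum of finitely many quadratic polynomials.
Suppose that it switches from one polynomial to a different one at some point.
The jump in its slope there is nonpositive because $Q$ is a minimum, and
nonnegative because $Q$ is convex. The difference of the two polynomials then
has a double root and does not change sign, which contradicts the switch. So $Q$
is a single polynomial on each line.

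Choose a point at which the distinct forms $\ip{y}{\Sigma_i^{-1}y}$ take
distinct values, and label the smallest by $i=1$. Then $Q$ agrees with the first
form near that point, and hence on every line through it. This gives
$\Sigma_1^{-1}\preceq\Sigma_i^{-1}$, that is, $\Sigma_1\succeq\Sigma_i$ for all
$i$.

For the converse, consider first the mixture of those components that have
$\Sigma_i=\Sigma_1$. Its potential is $\frac12\ip{y}{\Sigma_1^{-1}y}$ plus a
Lipschitz function. It therefore satisfies condition (ii) of Theorem
\ref{thm:structure}, and hence (iii). Under the stated assumptions, the density
of every remaining component is at most a constant times that of
$N(y_1,\Sigma_1)$. Adding these components changes the potential by a bounded
function, so (iii) holds for $\nu$.
\end{proof}

\end{document}
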